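\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Boundedness Proof for the Distributed Cooperative LQR of Jointly Controllable Multi-input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed Linear Quadratic Regulator (LQR) of Duan, Duan, He and Shi. Its central property is that the coupled Riccati-like matrices defining it stay bounded as the horizon grows. A short proof of this property is given for strongly connected networks and jointly uniformly controllable time-varying systems, with bounded data, uniformly positive cost weights and uniformly invertible state matrices. The controllability Gramian is written as a sum of rank-one terms, each term is handled along one walk in the graph, and a trace is taken. The cost bound and the time-invariant convergence results are also proved in full. A variant of the last step removes the invertibility assumption. Controllability is understood in the standard Gramian sense. The formula printed in the original paper agrees with this for time-invariant systems, and an example shows that it has to be corrected for time-varying ones.
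\end{abstract}

\section{Introduction}\label{sec1}
Many plants are driven by several agents, each of which knows only its own input matrix. Typically no agent can control the plant alone, so the agents have to cooperate over a network. For this situation, Duan, Duan, He and Shi \cite{duan} proposed an LQR-based controller that needs one exchange between neighbors per step. Their main result has two parts: the matrices defining the controller are uniformly bounded, and these matrices bound the global cost. The first part is the difficult one, and it is the only place where connectivity and controllability are needed.

The same matrix recursion, in dual form, governs distributed Kalman filtering with covariance intersection. Its boundedness was proved for time-invariant systems by Battistelli and Chisci \cite{bc}. Later, He, Xue and Fang \cite{he} treated time-varying systems whose state matrices are uniformly invertible on recurring time windows. Qian et al.\ \cite{qian} studied the steady state, taking boundedness from \cite{bc}. More recently, Hu et al.\ \cite{hu} allowed time-varying graphs.

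The boundedness proofs in \cite{duan,he,hu} all follow the route of \cite{bc}, which has four stages. First, the matrices are bounded from below. Second, this bound is turned into an estimate $(A^TPA+Q)^{-1}\ge\beta A^{-1}P^{-1}A^{-T}$ that linearizes the inverse recursion. Third, the linearized recursion is expanded into a sum over all times and agents, weighted by powers of $\beta$ and of the coupling matrix. Fourth, the weights are bounded from below and the sum is compared with a Gramian.

This paper takes a more direct route. The Gramian is a sum of terms $yy^T$, where each $y$ is a state that \emph{one} agent can cancel with \emph{one} input of unit cost. Following a single walk to that agent bounds $y^TPy$, and adding these bounds gives a bound on $\tr P$. Two ingredients have precedents. Bounding a Riccati matrix by the cost of steering to the origin goes back to Kalman \cite{kalman}. Riccati maps were followed along walks by Kar and Moura \cite{kar} for gossip filters, and covariance bounds were propagated along a spanning tree in \cite{pose}. The contributions are as follows.
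\begin{enumerate}
\item The boundedness theorem is proved by the argument just described, under strong connectivity, joint uniform controllability, and uniform boundedness and invertibility of the data (Theorem~\ref{thm1}). The first three stages above disappear, and the weight estimate in the fourth reduces to the existence of a walk.
\item The cost bound and the time-invariant results of \cite{duan} are reproved (Theorems~\ref{thm2} and~\ref{thm3}). Here the ideas, convexity and monotonicity, are those of \cite{duan}, and only the computations are shorter.
\item As a supplement, invertibility is shown to be unnecessary (Proposition~\ref{prop1}). The proofs of the three theorems do not depend on this.
\end{enumerate}
One correction to \cite{duan} is unavoidable. With the time-varying Gramian as printed there, no bound independent of the horizon holds in general, so the standard Gramian is used (Remark~\ref{rem1}).

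Section~\ref{sec2} fixes the model and the assumptions, and Section~\ref{sec3} states the results. Section~\ref{sec4} gives the example behind the correction, and Section~\ref{sec5} concludes. The proofs are in the appendices.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^TPx$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semi-definite. Recall that $0<X\le Y$ implies $Y^{-1}\le X^{-1}$.

\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{Preliminaries}
The agents $1,\ldots,N$ are the nodes of a directed graph with a self-loop at every node. An edge $(i,j)$ means that $i$ receives from $j$. The number of edges $(i,j)$ with a given $j$, the self-loop included, is denoted by $d_j^{out}$. Each edge carries a weight $\omega_{ij}\in(0,1/d_j^{out}]$, and $\omega_{ij}=0$ for all other pairs. Hence $\sum_i\omega_{ij}\le1$ for every $j$. Let $\omega\in(0,1]$ be the smallest edge weight.

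\begin{assumption}[Connectivity]\label{as1}
The graph is strongly connected.
\end{assumption}

A path can be padded with self-loops. Therefore, for all $i,j$ and all $h\ge N$, some walk from $i$ to $j$ has exactly $h$ edges.

\subsection{Problem Statement}
The plant and the cost over a horizon $M\ge1$ are
\begin{align}
x_{k+1}&=A_kx_k+\sum_{i=1}^NB_{k,i}u_{k,i},\label{plant}\\
J_M&=\sum_{k=0}^{M}\|x_k\|_{Q_k}^2+\sum_{k=0}^{M-1}\sum_{i=1}^N\|u_{k,i}\|_{R_{k,i}}^2,\notag
\end{align}
where $x_k\in\mathbb R^n$, $u_{k,i}\in\mathbb R^{m_i}$, $Q_k>0$ and $R_{k,i}>0$. Put $m=\sum_im_i$. Let $\Phi_{t,k}=A_{t-1}\cdots A_k$ for $t>k$, and $\Phi_{k,k}=I$.

\begin{assumption}[Joint controllability]\label{as2}
There are $\eta>0$ and an integer $L\ge1$ such that $G_k\ge\eta I$ for all $k$, where
\[
G_k=\sum_{t=k}^{k+L-1}\sum_{j=1}^N\Phi_{k+L,t+1}B_{t,j}R_{t,j}^{-1}B_{t,j}^T\Phi_{k+L,t+1}^T .
\]
\end{assumption}

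\begin{assumption}[Boundedness and invertibility]\label{as3}
There is $\kappa\ge1$ such that, for all $k$ and $i$,
\begin{enumerate}
\item[(a)] $\|A_k\|\le\kappa$, $\kappa^{-1}I\le Q_k\le\kappa I$ and $B_{k,i}R_{k,i}^{-1}B_{k,i}^T\le\kappa I$;
\item[(b)] $A_k$ is invertible and $\|A_k^{-1}\|\le\kappa$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem1}
In the present notation, the Gramian printed in \cite[Assumption~2]{duan} has $\Phi_{t,k}$ in place of $\Phi_{k+L,t+1}$. For time-invariant systems the two sums are equal. For time-varying systems, the proof in \cite{duan} needs, up to a shift of indices, a uniform lower bound on $\Phi_{k+L,k}^{-1}G_k\Phi_{k+L,k}^{-T}$. Under Assumption~\ref{as3}, this is equivalent to Assumption~\ref{as2}. That bound is deduced in \cite{duan} from the printed condition through an inequality of the form $SXS^T\ge\gamma X$ with $\gamma>0$, which can fail for singular $X\ge0$. Section~\ref{sec4} shows that the printed condition is indeed insufficient.
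\end{remark}

The problem is to show, under these assumptions, that the controller recalled next has parameters and cost bounded independently of $M$.

\section{Main Results}\label{sec3}

\subsection{The Controller}
The design is that of \cite{duan}, without change. Starting from $\breve P_{M,i}=NQ_M$, agent $i$ computes, for $k=M-1,\ldots,0$, the positive definite matrices
\begin{align}
\bar P_{k+1,i}&=\big(\breve P_{k+1,i}^{-1}+B_{k,i}R_{k,i}^{-1}B_{k,i}^T\big)^{-1},\label{r1}\\
P_{k+1,i}&=\Big(\sum_j\omega_{ij}\bar P_{k+1,j}^{-1}\Big)^{-1},\label{r2}\\
\breve P_{k,i}&=A_k^TP_{k+1,i}A_k+NQ_k.\label{r3}
\end{align}
Messages then travel in the opposite direction. Agent $j$ keeps a virtual state, initialized as $x_{0,j}=x_0/N$, and applies
\begin{equation}\label{ctrl}
\begin{aligned}
z_{k,j}&=\bar P_{k+1,j}^{-1}\sum_i\omega_{ij}P_{k+1,i}A_kx_{k,i},\\
u_{k,j}&=K_{k,j}z_{k,j},\qquad x_{k+1,j}=z_{k,j}+B_{k,j}u_{k,j},
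\end{aligned}
\end{equation}
with the gain
\[
K_{k,j}=-(R_{k,j}+B_{k,j}^T\breve P_{k+1,j}B_{k,j})^{-1}B_{k,j}^T\breve P_{k+1,j}.
\]

\subsection{Time-varying systems}
The next two statements correspond to Theorems~1 and~2 of \cite{duan}.

\begin{theorem}\label{thm1}
Under Assumptions \ref{as1}--\ref{as3}, there are $\rho_1,\rho_2>0$, independent of $M$, $k$ and $i$, such that $P_{k,i}$, $\bar P_{k,i}$ and $\breve P_{k,i}$ all lie between $\rho_1I$ and $\rho_2I$.
\end{theorem}

See Appendix~\ref{app1} for the proof.

\begin{theorem}\label{thm2}
For every $M$, the plant \eqref{plant} with the controller \eqref{ctrl} satisfies
\[
J_M\le\frac1{N^2}\sum_{i=1}^Nx_0^T\breve P_{0,i}x_0 .
\]
This does not require Assumptions \ref{as1}--\ref{as3}.
\end{theorem}

See Appendix~\ref{app2} for the proof.

Under Assumptions \ref{as1}--\ref{as3}, the two theorems give $J_M\le\rho_2\|x_0\|^2/N$ for all $M$. Appendix~\ref{app2} also shows that $K_{k,j}=-R_{k,j}^{-1}B_{k,j}^T\bar P_{k+1,j}$, so the gains are uniformly bounded whenever $R_{k,j}^{-1}B_{k,j}^T$ is.

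\begin{proposition}\label{prop1}
Theorem~\ref{thm1} remains true without Assumption~\ref{as3}(b).
\end{proposition}

See Appendix~\ref{app4} for the proof.

\begin{remark}
The lower bounds on $A_k$, $Q_k$ and $R_{k,i}$ in \cite[Assumption~3]{duan} are written with norms, but are used there as bounds on the smallest singular values. Read in that way, the assumption of \cite{duan} implies Assumption~\ref{as3}. The literal reading allows no stronger theorem. Indeed, Proposition~\ref{prop1} removes (b), while the lower bound on $Q_k$ and the upper bound on $B_{k,i}R_{k,i}^{-1}B_{k,i}^T$ are necessary for the conclusion, because $\breve P_{M,i}=NQ_M$ and $B_{k,i}R_{k,i}^{-1}B_{k,i}^T\le\bar P_{k+1,i}^{-1}$.
\end{remark}

\subsection{Time-invariant systems}
The following statement covers Theorems~3 and~4 and Corollary~1 of \cite{duan}.

\begin{theorem}\label{thm3}
Let Assumptions \ref{as1}--\ref{as3} hold with constant data $A$, $B_i$, $Q$, $R_i$. As $M-k\to\infty$, the matrices $\bar P_{k,i}$, $P_{k,i}$, $\breve P_{k,i}$ tend to positive definite limits satisfying
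\begin{gather*}
\bar P_i^{-1}=\breve P_i^{-1}+B_iR_i^{-1}B_i^T,\qquad
P_i^{-1}=\sum_j\omega_{ij}\bar P_j^{-1},\\
\breve P_i=A^TP_iA+NQ.
\end{gather*}
When these limits are used in \eqref{ctrl}, the infinite-horizon cost satisfies $J_\infty\le N^{-2}\sum_ix_0^T\breve P_ix_0$, and $x_k\to0$.
\end{theorem}

See Appendix~\ref{app3} for the proof.

\section{An Example}\label{sec4}
This section shows that Theorem~\ref{thm1} fails if Assumption~\ref{as2} is replaced by the printed condition described in Remark~\ref{rem1}. Take any strongly connected graph and $n=2$, with standard basis $e_1,e_2$. Let $A_k=A$ be the rotation by $\pi/4$, and let
\[
B_{k,i}=A^{k+1}e_1,\qquad Q_k=I,\qquad R_{k,i}=1 .
\]
Assumption~\ref{as3} holds with $\kappa=1$. The vectors $B_{k,i}$ and $AB_{k+1,i}=A^2B_{k,i}$ are orthonormal, so the printed Gramian with $L=2$ equals $NI$.

On the other hand, \eqref{plant} shows that $e_2^TA^{-k}x_k$ is constant in $k$, whatever the inputs are. For $x_0=e_2$ this gives $\|x_k\|\ge1$, and Theorem~\ref{thm2} yields
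\[
\frac1{N^2}\sum_ie_2^T\breve P_{0,i}e_2\ge J_M\ge M+1 .
\]
Thus, under the printed condition, the bounds must in general depend on $M$. Bounds of that kind hold trivially, since each horizon involves finitely many positive definite matrices.

\section{Conclusion}\label{sec5}
Under strong connectivity, joint uniform controllability and uniform bounds on the data, the boundedness of the distributed LQR has been reduced to one inequality along a walk, tested on the vectors that make up the Gramian. The constants obtained grow exponentially with $N+L$, and sharper estimates are left for future work.

\appendices

\section{Proof of Theorem \ref{thm1}}\label{app1}
Put $H=N+L$ and $c=HN\kappa(\kappa^2/\omega)^H$.

\textbf{1) One walk.} Discarding terms from the sums in \eqref{r1} and \eqref{r2} gives
\begin{equation}\label{drop}
\bar P_{k,j}\le\breve P_{k,j},\quad P_{k,i}\le\omega^{-1}\bar P_{k,j},\quad b^T\bar P_{t+1,j}b\le1
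\end{equation}
for every edge $(i,j)$ and every column $b$ of $B_{t,j}R_{t,j}^{-1/2}$. For the last inequality, evaluate $bb^T\le\bar P_{t+1,j}^{-1}$ on the vector $\bar P_{t+1,j}b$. By \eqref{r3}, every edge $(i,j)$ satisfies
\[
\breve P_{k,i}\le N\kappa I+\omega^{-1}A_k^T\bar P_{k+1,j}A_k .
\]
Since $\bar P_{k+1,j}\le\breve P_{k+1,j}$, this can be iterated. Along any walk from $i$ to $j$ with $h$ edges, where $1\le h\le\min\{H,M-k\}$, it gives
\begin{equation}\label{walk}
\breve P_{k,i}\le c\,\big(I+\Phi_{k+h,k}^T\bar P_{k+h,j}\Phi_{k+h,k}\big).
\end{equation}

\textbf{2) The trace.} Let $k\le M-H$. Consider the $mL$ vectors $y=\Phi_{t+1,k}^{-1}b$, where $k+N\le t<k+H$, $1\le j\le N$, and $b$ is a column of $B_{t,j}R_{t,j}^{-1/2}$. There is a walk from $i$ to $j$ with $t+1-k$ edges, and $\|b\|^2\le\kappa$. Hence \eqref{walk} and \eqref{drop} give
\[
y^T\breve P_{k,i}y\le c\,(\|y\|^2+1)\le2c\kappa^{2H+1}.
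\]
Moreover, $\sum_yyy^T=\Phi_{k+H,k}^{-1}G_{k+N}\Phi_{k+H,k}^{-T}\ge\eta\kappa^{-2H}I$. Therefore
\[
\eta\kappa^{-2H}\tr\breve P_{k,i}\le\sum_yy^T\breve P_{k,i}y\le2mLc\kappa^{2H+1},
\]
which bounds $\breve P_{k,i}$ from above.

\textbf{3) The remaining bounds.} For $M-H<k<M$, inequality \eqref{walk} along the self-loop at $i$, with $\bar P_{M,i}\le NQ_M$, gives $\breve P_{k,i}\le c(1+N\kappa^{2H+1})I$. This also holds for $k=M$. The upper bounds pass to $\bar P_{k,i}$ and $P_{k,i}$ by \eqref{drop}. For the lower bounds, $\breve P_{k,i}\ge NQ_k$ gives $\breve P_{k,i}^{-1}\le\kappa I$. Then \eqref{r1} gives $\bar P_{k,i}^{-1}\le2\kappa I$, and \eqref{r2} gives $P_{k,i}^{-1}\le2N\kappa I$. \hfill$\Box$

\section{Proof of Theorem \ref{thm2}}\label{app2}
Fix $k$. Omit the index $k$ from $A,B,R,K,u,z$, and the index $k+1$ from $P,\bar P,\breve P$. Put
\[
p_i=P_iAx_{k,i},\qquad q_j=\sum_i\omega_{ij}p_i,
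\]
so that $z_j=\bar P_j^{-1}q_j$. By \eqref{r2}, $\sum_jz_j=\sum_iP_i^{-1}p_i=A\sum_ix_{k,i}$. Hence $\sum_ix_{k,i}$ obeys \eqref{plant} and starts at $x_0$, so it equals $x_k$.

By \eqref{r1}, $B_j^T\breve P_j\bar P_j^{-1}=(R_j+B_j^T\breve P_jB_j)R_j^{-1}B_j^T$. Thus $K_j=-R_j^{-1}B_j^T\bar P_j$, and \eqref{ctrl} becomes
\[
u_j=-R_j^{-1}B_j^Tq_j,\qquad x_{k+1,j}=\breve P_j^{-1}q_j .
\]
With $V_k=\sum_i\|x_{k,i}\|_{\breve P_{k,i}}^2$, it follows that
\begin{align}
V_{k+1}+\sum_j\|u_j\|_{R_j}^2
&=\sum_j\|q_j\|_{\bar P_j^{-1}}^2
\le\sum_{i,j}\omega_{ij}\|p_i\|_{\bar P_j^{-1}}^2\notag\\
&=\sum_i\|Ax_{k,i}\|_{P_i}^2\notag\\
&=V_k-N\sum_i\|x_{k,i}\|_{Q_k}^2\notag\\
&\le V_k-\|x_k\|_{Q_k}^2.\label{diss}
\end{align}
The three equalities use \eqref{r1}, \eqref{r2} and \eqref{r3}, in this order. Both inequalities are Cauchy--Schwarz, the first with $\sum_i\omega_{ij}\le1$ and the second with $x_k=\sum_ix_{k,i}$. In the same way, $V_M\ge\|x_M\|_{Q_M}^2$. Summing \eqref{diss} over $k<M$ gives $J_M\le V_0$, which is the claim. \hfill$\Box$

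\section{Proof of Theorem \ref{thm3}}\label{app3}
Equations \eqref{r1}--\eqref{r3} define a fixed continuous map $(\breve P_{k+1,i})_i\mapsto(\breve P_{k,i})_i$. It preserves the matrix order, because $\breve P_{k+1,j}\mapsto\bar P_{k+1,j}^{-1}$ and the outer inversion in \eqref{r2} both reverse it. Since $\breve P_{M-1,i}\ge NQ=\breve P_{M,i}$, the iterates are nondecreasing in $M-k$. They are bounded by Theorem~\ref{thm1}, so they converge to limits $\breve P_i\ge NQ$. Continuity gives the other two limits and the stationary equations.

The derivation of \eqref{diss} does not use the terminal condition, so it applies to the stationary matrices. Summing it over all $k$ gives $J_\infty\le V_0$. In particular $\sum_k\|x_k\|_Q^2<\infty$, so $x_k\to0$. \hfill$\Box$

\section{Proof of Proposition \ref{prop1}}\label{app4}
Only Step~2 of Appendix~\ref{app1} used Assumption~\ref{as3}(b). It is replaced by an argument that gains one dimension at a time from a single input, in the spirit of Hautus's proof of Heymann's lemma \cite{hautus}. Write $\lesssim$ for an inequality up to a factor depending only on $m,N,L,\kappa,\eta,\omega$. Let $S_k=\sum_i\breve P_{k,i}$. List eigenvalues as $\lambda_1\ge\cdots\ge\lambda_n$, and set $\lambda_{n+1}=0$.

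Let $k\le M-H$, and let $w$ be a unit eigenvector of $S_{k+H}$ for its largest eigenvalue. The matrix $G_{k+N}$ is the sum of $gg^T$ over the $mL$ vectors $g=\Phi_{k+H,t+1}b$, with $t,j,b$ as in Step~2. Hence one of them satisfies $(w^Tg)^2\ge\eta/(mL)$. Fix it. For $x\in\mathbb R^n$, put
\[
s=\frac{w^T\Phi_{k+H,k}x}{w^Tg},\qquad v=\Phi_{t+1,k}x-sb,
\]
and define the matrix $D$ by $Dx=\Phi_{k+H,t+1}v$. Then $w^TD=0$, and $|s|,\|v\|,\|Dx\|\lesssim\|x\|$. For every $i$,
\begin{align*}
\|x\|_{\breve P_{k,i}}^2
&\lesssim\|x\|^2+\|v+sb\|_{\bar P_{t+1,j}}^2\\
&\lesssim\|x\|^2+\|v\|_{\breve P_{t+1,j}}^2
\lesssim\|x\|^2+\|Dx\|_{S_{k+H}}^2 .
\end{align*}
The first step is \eqref{walk}. The second is the triangle inequality with \eqref{drop}. The third is \eqref{walk} along the self-loop at $j$, or is immediate if $t+1=k+H$.

Let $S'=S_{k+H}-\lambda_1(S_{k+H})ww^T\ge0$, so that $\lambda_r(S')=\lambda_{r+1}(S_{k+H})$. Summing over $i$ and using $w^TD=0$ gives $S_k\lesssim I+D^TS'D$. The matrix $D^TS'D$ has the same eigenvalues as $(S')^{1/2}DD^T(S')^{1/2}\le\|D\|^2S'$. Since eigenvalues are monotone in the matrix order,
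\[
\lambda_r(S_k)\lesssim1+\lambda_{r+1}(S_{k+H}),\qquad r=1,\ldots,n .
\]
Start from $r=1$ and apply this at most $n$ times. The process ends either at $\lambda_{n+1}=0$ or at a time in $(M-H,M]$, where Step~3 gives a bound. Hence $\lambda_1(S_k)$ is bounded independently of $k$ and $M$, and Step~3 supplies the other bounds as before. \hfill$\Box$

\end{document}
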